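# Floored Maillard Sampling: Counterfactual Logging Done Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard sampling (MS) is an anytime, asymptotically optimal bandit algorithm. Its closed-form probabilities can be plugged into inverse propensity and doubly robust estimators, and we ask what those estimates converge to. We show that their error never vanishes, and we find its limit law. For Gaussian rewards and a small gap $\Delta$, the doubly robust estimate of the gap is asymptotically distributed as $\Delta\chi^2_4/4$. Part of this error is unavoidable: under any anytime, asymptotically optimal algorithm, any estimator that stays unbiased when the means drift has long-run variance at least $\Delta^2/4$. MS incurs more than twice this amount. We propose a variant, floored Maillard sampling, that attains the bound exactly while remaining asymptotically optimal and sub-UCB, with minimax ratio $\sqrt{\ln K}$. More generally, we determine the exact trade-off between logarithmic regret and evaluation variance, with and without a known horizon.

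## 1 INTRODUCTION

In the $K$-armed bandit problem, a learner pulls an arm $I_t\in[K]$ in each round $t$ and observes a reward $y_t\sim\nu_{I_t}$. Each $\nu_a$ has an unknown mean $\mu_a$ and is $\sigma^2$-sub-Gaussian for a known $\sigma$. The learner wants to keep the regret $\mathrm{Reg}_T=\sum_{t\le T}(\max_a\mu_a-\mu_{I_t})$ small.

Maillard sampling (Maillard, 2013) pulls every arm once and then draws arm $a$ with probability

$$p_{t,a}\propto\exp\Big(-\frac{N_{t-1,a}\hat\Delta_{t-1,a}^2}{2\sigma^2}\Big),$$

where $N_{t-1,a}$ is the arm's pull count and $\hat\Delta_{t-1,a}$ is its empirical gap. Bian and Jun (2022) proved strong regret guarantees for MS and for a variant, MS$^+$. Their motivation was counterfactual evaluation. Since $p_{t,a}$ is explicit, the value of always playing $a$ can be estimated from the log by

$$\hat V_{T,a}=\frac1{T-K}\sum_{t=K+1}^T\Big(b_{t,a}+\frac{\mathbf 1\{I_t=a\}}{p_{t,a}}(y_t-b_{t,a})\Big).\tag{1}$$

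The baseline $b_{t,a}=0$ gives inverse propensity scoring (IPS; Horvitz and Thompson, 1952). The empirical mean $b_{t,a}=\hat\mu_{t-1,a}$ gives the doubly robust estimator (DR; Robins and Rotnitzky, 1995).

How accurate are these estimates, and could another algorithm with the same regret make them more accurate? The usual theory does not say. A suboptimal arm is pulled with probability of order $1/t$, so its last few rewards carry weights of order $T$. We make three contributions, summarized in Table 1.

First, we find the limit law of (1) under MS, for any number of arms (Section 4). It is not a point mass, and its variance has a closed form. Gaussian Thompson sampling with exactly computed probabilities has the same limit.

Second, we prove a lower bound for all anytime algorithms (Section 5). Suppose an arm is pulled about $\rho\ln T$ times. Then every estimator that shares the robustness of (1) to drift has long-run variance at least $\sigma^2/(2\rho)$. The effective sample size is thus at most $2\rho$, however long the log.

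Third, we propose floored Maillard sampling (FMS), which meets this bound at every regret level that the Lai–Robbins bound permits (Section 6). We also give the exact trade-off for a known horizon, where the variance can tend to zero.

| Logging algorithm | Anytime | Asympt. optimal | Closed-form probability | Long-run DR variance |
|---|---|---|---|---|
| Gaussian Thompson sampling | ✓ | ✓ | ✗ | $\frac{\sigma^2}2(e^{\Delta^2/\sigma^2}-1)$ |
| MS | ✓ | ✓ | ✓ | $\frac{\sigma^2}2(e^{\Delta^2/\sigma^2}-1)$ |
| FMS (Algorithm 1) | ✓ | ✓ | ✓ | $\Delta^2/4$ |
| Any with positive probabilities | ✓ | ✓ | either | $\ge\Delta^2/4$ |

*Table 1: Evaluating one Gaussian arm with gap $\Delta>0$. The last column is proved in this paper. The first two rows give the variance of the limit law. The others give the limit superior of the variance, which is at least the variance of any limit law.*

## 2 PRELIMINARIES

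**Notations.** Arm 1 is the unique best arm unless we say otherwise. Let $\Delta_a=\mu_1-\mu_a$ and $\hat\Delta_{t,a}=\max_{a'}\hat\mu_{t,a'}-\hat\mu_{t,a}$. An instance is *Gaussian* if $\nu_a=\mathcal N(\mu_a,\sigma^2)$ for all $a$. We set $b_a=0$ for IPS and $b_a=\mu_a$ for DR. In all proofs we rescale so that $\sigma=1$.

**Regret optimality.** We use the criteria of Bian and Jun (2022). An algorithm

- is *anytime* if it does not use $T$, and *fixed-budget* otherwise;
- is *asymptotically optimal* if $\limsup_T\mathbb E\mathrm{Reg}_T/\ln T\le\sum_{a:\Delta_a>0}2\sigma^2/\Delta_a$ on every instance;
- is *sub-UCB* if $\mathbb E\mathrm{Reg}_T=O\big(\sum_{a:\Delta_a>0}(\Delta_a+\sigma^2\ln T/\Delta_a)\big)$;
- has *minimax ratio* $f$ if $\mathbb E\mathrm{Reg}_T=O(f\sigma\sqrt{KT}+\sum_a\Delta_a)$.

By the lower bound of Lai and Robbins (1985), asymptotic optimality forces $\mathbb EN_{T,a}/\ln T\to2\sigma^2/\Delta_a^2$ for every suboptimal arm of a Gaussian instance.

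**Drift-unbiased estimators.** Let $\pi$ be a distribution over the arms. If arm $a$ has a deterministic mean $\mu_{t,a}$ in round $t$, the average reward that $\pi$ would have earned is

$$V_T(\pi)=\frac1{T-K}\sum_{t=K+1}^T\sum_a\pi_a\mu_{t,a}.$$

A statistic of the first $T$ rounds is *drift-unbiased* at a Gaussian instance if its expectation is $V_T(\pi)$ whenever the rewards are $\mathcal N(\mu_{t,a},\sigma^2)$ with all $\mu_{t,a}$ sufficiently close to $\mu_a$.

If all $p_{t,a}>0$, conditioning on the past shows that $\hat V_T(\pi)=\sum_a\pi_a\hat V_{T,a}$ is drift-unbiased. This robustness is what propensity weighting buys. If the means are known to be constant, the plain empirical means are consistent, and our results do not contradict that.

## 3 RELATED WORK

MS is an instance of the minimum empirical divergence principle of Honda and Takemura (2011). Offline evaluation also motivates its extensions to other reward models (Qin et al., 2023, 2025).

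Hadad et al. (2021) observed that (1) can be heavy-tailed and non-normal on bandit logs. They proved central limit theorems for reweighted estimators when $p_{t,a}\gtrsim t^{-\alpha}$ with $\alpha<1$, a condition that forces polynomial regret. Kato et al. (2020) also discuss the conflict between such overlap conditions and low regret. For a known horizon and constant means, Simchi-Levi and Wang (2023) showed that the best worst-case product of squared estimation error and regret is of constant order. At logarithmic regret, this leaves room for a squared error of order $1/\ln T$. We show that anytime logging with drift-unbiased evaluation cannot achieve a vanishing error at all, and we obtain the exact constants.

The closest work is Riou and Honda (2026). For two-armed Tsallis-INF, they prove that the importance-weighted gap estimate driving the algorithm has a non-degenerate limit law. Their estimate is a Markov chain, whereas MS is driven by empirical means and needs a different argument. Our Theorem 3 shows that such inconsistency is a consequence of anytime logarithmic regret itself.

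We borrow several tools. Fan and Glynn (2022) and Han (2026) study Thompson sampling through the waiting times between pulls. Our convergence proof uses the nonlinear renewal theorem of Lai and Siegmund (1977). The limit is a marked version of the entrance law of Bertoin and Yor (2002). Its moment recursion is of the kind in Carmona et al. (1997), and the gamma law reflects the identity of Dufresne (1990). Mixing in a gap-dependent exploration floor comes from EXP3++ (Seldin and Slivkins, 2014; Seldin and Lugosi, 2017), where the floor carries extra logarithmic factors.

## 4 EVALUATION FROM MAILLARD SAMPLING LOGS

Fix $a\ne1$. Let $Y_1,Y_2,\ldots\sim\nu_a$ and $E_0,E_1,\ldots\sim\mathrm{Exp}(1)$ be independent. Put $g(y)=y-b_a$ and

$$D_j=\frac{\Delta_a}{\sigma^2}\Big(\frac{\mu_1+\mu_a}2-Y_j\Big),\qquad S_j=\sum_{i=1}^jD_i,$$

$$J=\sum_{j\ge0}E_je^{-S_j},\qquad H=\sum_{j\ge1}g(Y_j)e^{-S_j}.$$

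Both series converge almost surely because $\mathbb ED_1=\Delta_a^2/(2\sigma^2)>0$. Call the arm *non-arithmetic* if $D_1$ is not supported on any set $c\mathbb Z$. This holds whenever $\nu_a$ has a density.

**Theorem 1.** *Run MS on an instance whose suboptimal arms are non-arithmetic. For both IPS and DR, $(\hat V_{T,a})_{a\in[K]}$ converges in distribution to a vector $(V_a)$ with independent coordinates. We have $V_1=\mu_1$. For $a\neq1$ and bounded measurable $f$,*

$$\mathbb Ef(V_a)=\frac{2\sigma^2}{\Delta_a^2}\,\mathbb E\Big[\frac1J\,f\Big(b_a+\frac HJ\Big)\Big].\tag{2}$$

*This law has mean $\mu_a$ and variance $\frac12\,\mathbb E[(Y_1-b_a)^2]\,(\mathbb Ee^{D_1}-1)$.*

The same limit holds for Gaussian Thompson sampling on Gaussian instances. It also holds for MS$^+$ with its parameter $C=0$, whatever the value of its booster (Appendix A).

**Corollary 2.** *On a Gaussian instance, the DR limit has variance $\frac{\sigma^2}2(e^{\Delta_a^2/\sigma^2}-1)>\Delta_a^2/2$. As $\Delta_a/\sigma\to0$,*

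$$\frac{V_1-V_a}{\Delta_a}\ \xrightarrow{d}\ \frac{\chi^2_4}4.$$

In this limit, the estimate of a small gap misses by more than half of the gap with probability $1-2e^{-1}+4e^{-3}\approx0.46$.

At a finite horizon, the variance of $\hat V_{T,a}$ on a Gaussian instance is infinite for every $T>K$. Indeed, $1/p_{K+1,a}\ge\exp((y_1-y_a)_+^2/(2\sigma^2))$ has infinite mean, so the first martingale increment of (1) is not square integrable.

### 4.1 Proof of Theorem 1

We prove convergence and (2) here. Appendix B computes the moments and proves Corollary 2. We use the following result.

**Nonlinear renewal theorem** (Lai and Siegmund, 1977; Woodroofe, 1982, Theorem 4.1). *Let $S_n$ be a random walk with non-arithmetic increments of finite positive mean. Let $\zeta_n$ be a function of the first $n$ increments, and assume:*

- *$\max_{k\le n}|\zeta_k|/n\to0$ in probability;*
- *for every $\varepsilon>0$ there is $\delta>0$ with $\mathbb P(\max_{0\le k\le\delta n}|\zeta_{n+k}-\zeta_n|\ge\varepsilon)<\varepsilon$ for all $n$.*

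*Then, as $\ell\to\infty$, the overshoot of $S_n+\zeta_n$ at its first passage above $\ell$ converges in distribution. The limit $O$ is the same as for $\zeta\equiv0$.*

**Step 1: the sampling probabilities.** All statements in this step hold almost surely. The empirical means are bounded in $t$. If an arm were pulled finitely often, its probability would stay bounded away from zero, contradicting the conditional Borel–Cantelli lemma. So every $N_{t,a}\to\infty$ and $\hat\mu_{t,a}\to\mu_a$.

For $a\ne1$ we have $\mathbb EN_{t,a}=O(\ln t)$ (Bian and Jun, 2022, Theorem 2). Markov's inequality and Borel–Cantelli along $t=2^k$ give $N_{t,a}=O(\ln^3t)$. Hence $N_{t,1}/t\to1$, and $\hat\mu_{t,1}-\mu_1=O(t^{-1/3})$ by the law of the iterated logarithm. Also $p_{t,1}\to1$, so the strong law gives $\hat V_{T,1}\to\mu_1$.

Fix $a\ne1$ and write $\Delta=\Delta_a$. Let $Y_n$ be the arm's $n$-th reward and $x_n=\mu_1-\frac1n\sum_{i\le n}Y_i$. Since $N_{t,a}|\hat\mu_{t,1}-\mu_1|\to0$,

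$$p_{t,a}=(1+o(1))\exp(-G_{N_{t-1,a}}),\qquad G_n=\tfrac12nx_n^2+\beta\ln n+\gamma,\tag{3}$$

with $\beta=\gamma=0$. The rest of the proof allows any real $\beta$ and $\gamma$.

**Step 2: decoupling the arms.** Give each arm its own independent sequences $(Y_n)$ and $(E_n)$, and run the rounds after the $K$-th in continuous time. An arm with $n$ pulls accumulates hazard at a rate equal to its current sampling probability. It is pulled when the hazard since its last pull reaches $E_n$.

By memorylessness, this reproduces the algorithm. The rates sum to one, so the rounds form a unit Poisson process and the ratio of clock time to round index tends to one.

Let $t_n$ be the round of the $(n+1)$-th pull of $a$, and define

$$\tau_n=\sum_{i=1}^nE_ie^{G_i},\qquad\Sigma_n=\sum_{i=1}^ng(Y_{i+1})e^{G_i},\qquad A_n=\sum_{i=1}^n\big(1+E_i+|g(Y_{i+1})|\big)e^{G_i}.$$

By (3) and $b_{t,a}\to b_a$, almost surely

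$$\frac{t_n}{\tau_n}\to1,\qquad\sum_{i=1}^n\frac{Y_{i+1}-b_{t_i,a}}{p_{t_i,a}}=\Sigma_n+o(A_n).\tag{4}$$

For real $T>0$, let $n(T)=\max\{n\ge0:\tau_n\le T\}$ and $Z_T=\Sigma_{n(T)}/T$. The variable $Z_T$ depends only on the sequences of arm $a$.

**Step 3: early pulls are negligible.** Let $m(\ell)=\min\{n:G_n>\ell\}$. We claim that $e^{-\ell}A_{m(\ell)-1}$ is tight, uniformly in $\ell$.

With $z_{n+1}=\mu_1-Y_{n+1}$, expanding the square gives

$$G_{n+1}-G_n=x_nz_{n+1}-\frac{x_n^2}2+\frac{(z_{n+1}-x_n)^2}{2(n+1)}+\beta\ln\Big(1+\frac1n\Big).\tag{5}$$

Note that $D_n=\Delta z_n-\Delta^2/2$. Choose $\eta\in(0,\Delta)$ so that the i.i.d. variables $D_n^-=D_n-\eta(|z_n|+2\Delta+1)$ have positive mean. For an integer $n_0>|\beta|/\eta$, let

$$\Omega_n=\{|x_i-\Delta|\le\eta\text{ for all }n_0\le i\le n\}.$$

For $n\ge n_0$, the increment (5) is at least $D^-_{n+1}$ on $\Omega_n$. Apply the strong Markov property at the first visit of $(G_n)_{n\ge n_0}$ to a unit interval $I$. This gives

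$$\mathbb E\sum_{n\ge n_0}\mathbf 1_{\Omega_n}\mathbf 1\{G_n\in I\}\le\sum_{j\ge0}\mathbb P(D_1^-+\dots+D_j^-\le1).\tag{6}$$

The right side does not depend on $I$, and it is finite by Chernoff's bound.

The factor $1+E_n+|g(Y_{n+1})|$ is independent of $Y_1,\ldots,Y_n$. Summing (6) over the unit intervals below $\ell$ therefore yields

$$\mathbb E\sum_{n\ge n_0}\mathbf 1_{\Omega_n}\mathbf 1\{G_n\le\ell\}\big(1+E_n+|g(Y_{n+1})|\big)e^{G_n}=O(e^\ell).$$

The terms of $A_{m(\ell)-1}$ with $n<n_0$ total at most $e^\ell\sum_{n<n_0}(1+E_n+|g(Y_{n+1})|)$. Finally, $\mathbb P(\bigcap_n\Omega_n)\to1$ as $n_0\to\infty$. The claim follows.

**Step 4: convergence.** We have $G_n=S_n+\zeta_n$, where

$$\zeta_n=\frac1{2n}\Big(\sum_{i\le n}(Y_i-\mu_a)\Big)^2+\beta\ln n+\gamma.$$

The two conditions of the nonlinear renewal theorem follow from the strong law and Kolmogorov's maximal inequality.

Fix $L>0$ and put $m=m(\ln T-L)$, which tends to infinity with $T$. The renewal theorem, the strong Markov property at $m$, and (5) give convergence of finite-dimensional distributions:

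$$\big(e^{G_{m+j}}/T,\ Y_{m+j+1},\ E_{m+j}\big)_{j\ge0}\ \xrightarrow d\ \big(X_j,\ Y_{j+1},\ E_j\big)_{j\ge0},\qquad X_j=e^{O-L+S_j}.\tag{7}$$

Here $O$ is independent of the two sequences on the right. Put

$$s_j=\sum_{i=0}^jE_iX_i,\qquad Z^L=\sum_{j:s_j\le1}g(Y_{j+1})X_j.$$

We first show that the $s_j$ avoid a neighborhood of 1, uniformly in $L$. Let $\delta\le1/2$, and let $k$ be the first index with $X_k>\sqrt\delta$. The occupation bound (6), applied to the random walk itself, gives $\mathbb E\sum_{j<k}E_jX_j=O(\sqrt\delta)$. Given $(X_j)$, each $s_j$ has a density bounded by $1/X_j$. Using Markov's inequality for $j<k$ and a union bound for $j\geq k$, we get

$$\mathbb P(\exists j:|s_j-1|\le\delta)\le\psi(\delta):=O(\sqrt\delta)+\mathbb E\min\Big\{1,\,2\sqrt\delta\sum_{j\ge0}e^{-S_j}\Big\}.$$

The function $\psi$ does not depend on $L$, and $\psi(\delta)\to0$ as $\delta\to0$.

Given $\delta<1/4$, use Step 3 to choose $L$ with $\mathbb P(A_{m-1}>\delta T)\le\delta$ for all $T$. Since $s_j\uparrow\infty$, (7) shows that the following both hold with probability at least $1-\delta-\psi(2\delta)-o(1)$:

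- $A_{m-1}\le\delta T$;
- no ratio $(\tau_{m+j}-\tau_{m-1})/T$ lies within $2\delta$ of 1.

On this event, no $\tau_n/T$ lies within $\delta$ of 1. Moreover, $Z_T$ is within $\delta$ of

$$\frac1T\sum_{j:\ \tau_{m+j}-\tau_{m-1}\le T}g(Y_{m+j+1})e^{G_{m+j}},$$

which converges in distribution to $Z^L$ by (7). Since $\delta$ is arbitrary, the laws of $Z_T$ are Cauchy in the Prokhorov metric as $T\to\infty$. So $Z_T$ converges in distribution, and its limit is $\lim_{L\to\infty}\mathrm{Law}(Z^L)$.

The same decomposition shows that $A_{n(T)}/T$ is tight. Because the ratios $\tau_n/T$ avoid a neighborhood of 1 and $t_n/\tau_n\to1$, it also shows that $\max\{n:t_n\le T\}=n(T)$ with probability tending to one. By (4),

$$\hat V_{T,a}=b_a+Z_T+o_{\mathbb P}(1).$$

The variables $Z_T$ of different arms are independent. This proves joint convergence to independent limits.

**Step 5: identifying the limit.** Steps 3 and 4 also apply with $G_n$ replaced by $S_n$, and they give the same $Z^L$. We may therefore take $G_n=S_n$.

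Extend the i.i.d. sequences and the walk to all integer indices. Let $\tau'_n$ and $\Sigma'_n$ be the sums defining $\tau_n$ and $\Sigma_n$, started from $-\infty$. They differ from $\tau_n$ and $\Sigma_n$ by finite random constants. The sequence

$$e^{-S_n}\big(\tau'_{n-1},\ \tau'_n,\ \Sigma'_{n-1}\big)$$

is stationary and ergodic. Reading the indices backwards shows that its marginal law is that of $(J-E_0,J,H)$. By Appendix B, $\mathbb E\ln(\tau'_n/\tau'_{n-1})=\mathbb ED_1$.

Let $f$ be continuous with compact support. Apply Birkhoff's theorem to $\ln(\tau_n'/\tau_{n-1}')$ and to $\int_{\tau'_{n-1}}^{\tau'_n}f(\Sigma'_{n-1}/v)\,dv/v$. The finite constants do not affect logarithmic averages, so almost surely

$$\frac1{\ln T}\int_1^Tf(Z_v)\frac{dv}v\ \longrightarrow\ \frac1{\mathbb ED_1}\,\mathbb E\int_{J-E_0}^Jf\Big(\frac Hv\Big)\frac{dv}v=\frac1{\mathbb ED_1}\,\mathbb E\Big[\frac1Jf\Big(\frac HJ\Big)\Big].$$

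The equality holds because $E_0$ is independent of $(J-E_0,H)$ and its survival function equals its density. Now take expectations. Since $\mathbb Ef(Z_v)$ converges, its limit equals that of its logarithmic average. This proves (2). ∎

## 5 A LOWER BOUND FOR ANYTIME ALGORITHMS

Theorem 1 leaves open whether a better logging algorithm could remove the error. None can do so at logarithmic regret.

**Theorem 3.** *Run any anytime algorithm on a Gaussian instance. Suppose $\limsup_T\mathbb EN_{T,a}/\ln T\le\rho_a\in(0,\infty)$ for every $a\ne1$.*

*(a) All drift-unbiased estimators $\tilde V_T$ of $V_T(\pi)$ satisfy*

$$\limsup_{T\to\infty}\mathrm{Var}(\tilde V_T)\ \ge\ \liminf_{n\to\infty}\frac1{\ln n}\sum_{T=K+1}^n\frac{\mathrm{Var}(\tilde V_T)}T\ \ge\ \frac{\sigma^2}2\sum_{a\ne1}\frac{\pi_a^2}{\rho_a}.$$

*(b) Let $a\ne1$ and $s=\sigma\sqrt{2/\rho_a}$. For infinitely many $T$, every estimator of the value of arm $a$, biased or not, errs by at least $s/4$ with probability at least $1/5$ in one of two environments: the given instance, or the one with $\mu_{t,a}=\mu_a-st/T$.*

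*(c) If $a\ne1$ and $\mu_a\ne0$, the IPS estimate does not converge in probability to $\mu_a$ on the given instance.*

For an asymptotically optimal algorithm, the bound in (a) is $\frac14\sum_a\pi_a^2\Delta_a^2$. The long-run standard error for a single arm is then at least half of its gap. The proof of (a) uses unbiasedness only under linear trends.

*Proof.* Fix a deterministic array $h_{t,a}$, and let $\mathbb P_\theta$ be the law of the log when $\mu_{t,a}=\mu_a+\theta h_{t,a}$. The algorithm's own probabilities cancel in the likelihood ratio, which is

$$\Lambda_\theta=\frac{d\mathbb P_\theta}{d\mathbb P_0}=e^{\theta M-\theta^2Q/2},\qquad M=\sum_{t\le T}h_{t,I_t}(y_t-\mu_{I_t}),\qquad Q=\sum_{t\le T}h_{t,I_t}^2.$$

Under $\mathbb P_0$ we have $\mathbb EM=0$, $\mathbb EM^2=\mathbb EQ$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\theta^2\mathbb EQ/2$.

Since $Q$ is bounded and $M$ has all exponential moments, $(\Lambda_\theta-1)/\theta\to M$ in $L^2(\mathbb P_0)$. If $\tilde V_T$ has finite variance, we may thus differentiate the unbiasedness identity at $\theta=0$. Cauchy–Schwarz then gives the Cramér–Rao bound

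$$\mathrm{Var}(\tilde V_T)\cdot\mathbb EQ\ \ge\ \Big(\frac1{T-K}\sum_{t=K+1}^T\sum_a\pi_ah_{t,a}\Big)^2.\tag{8}$$

Put $q_{T,a}=T^{-2}\sum_{t\le T}t^2\,\mathbb P(I_t=a)$. The algorithm is anytime, so $\mathbb P(I_t=a)$ does not depend on $T$. Exchanging sums and using $\sum_{T\ge t}T^{-3}\le\frac1{2t^2}+\frac1{t^3}$ gives, for $a\neq1$,

$$\sum_{T\le n}\frac{q_{T,a}}T\le\sum_{t\le n}\mathbb P(I_t=a)\Big(\frac12+\frac1t\Big)\le\Big(\frac{\rho_a}2+o(1)\Big)\ln n.\tag{9}$$

(a) Let $\Gamma=\sum_{a\ne1}\pi_a^2/\rho_a$, which we may assume is positive. Take $h_{t,1}=0$ and $h_{t,a}=(\pi_a/\rho_a)\,t/T$ for $a\ne1$. The right side of (8) is then at least $\Gamma^2/4$.

By (9), the logarithmic average of $\mathbb EQ=\sum_{a\ne1}(\pi_a/\rho_a)^2q_{T,a}$ is at most $\Gamma/2+o(1)$. Jensen's inequality for $x\mapsto1/x$ shows that the logarithmic average of the variance is at least $\Gamma/2-o(1)$.

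(b) By (9), $\liminf_Tq_{T,a}\le\rho_a/2$. Along a subsequence, the KL divergence between the two environments is $s^2q_{T,a}/2\le1/2+o(1)$. By Pinsker's inequality, their total variation distance is at most $1/2+o(1)$. Their target values differ by at least $s/2$. Hence the two error probabilities sum to at least $1/2-o(1)$.

(c) Since $\ln2<1$, infinitely many powers of two $T$ satisfy $\mathbb E[N_{2T,a}-N_{T,a}]\le\rho_a$. Consistency would imply that the residual

$$\mu_aT-\sum_{T<t\le2T}\mathbf 1\{I_t=a\}\frac{y_t}{p_{t,a}}$$

is $o_{\mathbb P}(T)$. Each pull of $a$ changes the running residual from $r$ to $r-y_t/p_{t,a}$, where $r$ and $p_{t,a}$ are fixed before $y_t$ is drawn.

Let $\delta\in(0,1)$. For a pull to reduce $|r|$ to $\delta|r|$ or less, $\ln|y_t|$ must fall in a given interval of length $\ln\frac{1+\delta}{1-\delta}$. The conditional probability of this is at most some $\chi(\delta)$, which tends to zero with $\delta$ because $\ln|y_t|$ has no atoms.

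So for every integer $k\ge1$, the final residual has size at least $\delta^k|\mu_a|T$ with probability at least $1-\rho_a/k-k\chi(\delta)$. Taking $k$ large and then $\delta$ small contradicts consistency. ∎

## 6 FLOORED MAILLARD SAMPLING (FMS)

The DR variance for arm $a$ is essentially $\sigma^2T^{-2}\sum_t\mathbb E[1/p_{t,a}]$. Under MS, each new reward multiplies $p_{t,a}$ by about $e^{-D_n}$. So $tp_{t,a}$ fluctuates forever, and its low excursions inflate the variance.

FMS removes these excursions with a floor. For the remaining probability it uses the weight $(1+x)e^{-x}$ from MS$^+$.

> **Algorithm 1: Floored Maillard Sampling**
>
> **Input:** $\sigma^2>0$ and $\kappa_1,\ldots,\kappa_K\ge1$ (default: all equal to 1).
>
> Pull each arm once. Then, for $t=K+1,K+2,\ldots$:
>
> 1. Set $w_{t,a}=w\big(N_{t-1,a}\hat\Delta_{t-1,a}^2/(2\sigma^2)\big)$, where $w(x)=(1+x)e^{-x}$.
> 2. Set $u_{t,a}=\min\Big\{\dfrac1{2K},\ \dfrac{2\kappa_a\sigma^2}{t\,\hat\Delta_{t-1,a}^2}\Big\}$, with $1/0=\infty$.
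> 3. Set $p_{t,a}=u_{t,a}+\big(1-\sum_{a'}u_{t,a'}\big)\,w_{t,a}\big/\sum_{a'}w_{t,a'}$.
> 4. Pull $I_t\sim p_t$ and observe $y_t$.

With $\kappa_a=1$, the floor alone spends the whole Lai–Robbins budget, and so would the Maillard weights alone. These costs do not add up, because every pull caused by the floor also lowers the Maillard weight.

**Theorem 4.** *Run FMS on any sub-Gaussian instance, with ties allowed. There is an absolute constant $C$ such that every arm with $\Delta_a>0$ satisfies*

$$\mathbb EN_{T,a}\le1+\frac{C\kappa_a\sigma^2}{\Delta_a^2}\ln\Big(e+\frac{T\Delta_a^2}{\sigma^2}\Big)\ \text{ for all }T,\qquad\lim_{T\to\infty}\frac{\mathbb EN_{T,a}}{\ln T}=\rho_a:=\frac{2\kappa_a\sigma^2}{\Delta_a^2}.$$

*For every $\pi$, the DR estimate has finite variance at every $T>K$, and*

$$\limsup_{T\to\infty}\mathrm{Var}(\hat V_T(\pi))\le\frac{\sigma^2}2\sum_{a:\Delta_a>0}\frac{\pi_a^2}{\rho_a}.$$

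*With the default parameters, FMS is asymptotically optimal and sub-UCB, and has minimax ratio $\sqrt{\ln K}$.*

So Theorem 3(a) is tight on every Gaussian instance and for all rates $\rho_a\ge2\sigma^2/\Delta_a^2$. The same log attains it for all target policies at once.

A known horizon changes the trade-off, because extra pulls can be spread evenly over time.

**Theorem 5.** *Fix a Gaussian instance and $\lambda_1,\ldots,\lambda_K>0$. Consider a fixed-budget algorithm whose expected regret is at most $T^{o(1)}$ on every Gaussian instance. Suppose that on the given instance*

$$\limsup_T\frac{\mathbb EN_{T,a}}{\ln T}\le\frac{2\sigma^2}{\Delta_a^2}+\lambda_a\qquad(a\ne1).\tag{10}$$

*Then all drift-unbiased estimators of $V_T(\pi)$ satisfy*

$$\liminf_T\ \ln T\cdot\mathrm{Var}(\tilde V_T)\ge\sigma^2\sum_{a\ne1}\frac{\pi_a^2}{\lambda_a}.$$

*Algorithm 1 with the floor $u_{t,a}=\min\{1/(2K),\lambda_a\ln T/T\}$ satisfies these assumptions, and DR then attains equality.*

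To first order, only the pulls in excess of the Lai–Robbins number help with evaluation. Theorems 4 and 5 are proved in Appendix C.

## 7 CONCLUSION

Closed-form probabilities make IPS and DR computable on MS logs, but they do not make them consistent. No algorithm can be anytime, have logarithmic regret, and support drift-unbiased evaluation of a suboptimal arm with vanishing variance. Any two of these properties can be combined. Theorems 4 and 5 cover two of the pairs, and letting $\kappa_a$ grow arbitrarily slowly with $t$ covers the third (Appendix C.1).

For logs that will be used for evaluation, we recommend the floor of Algorithm 1. On Gaussian instances it makes the DR variance finite and more than halves its long-run value, with no first-order cost in regret.

Several questions remain. First, it would be useful to find the exact trade-off for Bernoulli rewards, where KL-based Maillard sampling is the natural starting point. Second, Theorem 3(b) shows that biased estimators cannot remove the error under drift, but it does not give their exact minimax risk. Third, normal confidence intervals are not justified in this regime, and the law (2) may offer a way to calibrate valid ones.

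# Appendix

## A Related Algorithms

Only Step 1 of Section 4.1 uses the form of MS. MS$^+$ also has logarithmic expected regret (Bian and Jun, 2022, Theorem 4), as does Gaussian Thompson sampling on Gaussian instances (Korda et al., 2013). The first two paragraphs of Step 1 therefore apply to both, and it remains to check (3). Write $n=N_{t-1,a}$.

**MS$^+$ with $C=0$.** The leader has a constant weight. The MS weight of a suboptimal arm is multiplied by a factor asymptotic to a positive constant times $n$. So (3) holds with $\beta=-1$.

**Thompson sampling.** This algorithm plays the maximizer of independent draws $\vartheta_a\sim\mathcal N(\hat\mu_{t-1,a},1/N_{t-1,a})$. Let $\bar\Phi$ be the standard normal tail and $\delta=t^{-1/4}$. Conditionally on the past,

$$\bar\Phi\big(\sqrt n(x_n+\delta)\big)\,\mathbb P\Big(\max_{a'\ne a}\vartheta_{a'}\le\mu_1+\delta\Big)\le p_{t,a}\le\bar\Phi\big(\sqrt n(x_n-\delta)\big)+\mathbb P(\vartheta_1<\mu_1-\delta).$$

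Almost surely, the probability on the left tends to one and the probability on the right is $e^{-\Omega(\sqrt t)}$. Both normal tails are at least $e^{-O(\ln^3t)}$, and $n\delta\to0$. Mills' ratio gives $p_{t,a}\sim e^{-nx_n^2/2}/(\Delta_a\sqrt{2\pi n})$, which is (3) with $\beta=1/2$.

## B Proofs for Maillard Sampling

### B.1 Moments in Theorem 1

Write $D=D_1$, $g=g(Y_1)$ and $\Delta=\Delta_a$.

**Integrability.** For every $k$, we have $J\ge(E_0+\dots+E_k)\min_{j\le k}e^{-S_j}$. Since $D$ has all exponential moments, $1/J$ has all moments. Sub-Gaussianity gives $\mathbb Ee^{-D/2}\le e^{-\Delta^2/8}<1$. Hence $\mathbb E\sqrt J<\infty$, and $\ln J$ is integrable.

Let $J_j=\sum_{i\ge j}E_ie^{-(S_i-S_j)}$, which has the law of $J$. Since $J\ge e^{-S_j}J_j$, for every $\alpha\in(0,1)$,

$$\frac{|H|}J\le\sum_{j\ge1}|g(Y_j)|\;e^{-\alpha S_j}\;J^{-\alpha}\;J_j^{-(1-\alpha)}.$$

Given $q\ge1$, take $\alpha=1/(8q)$ and apply Hölder's inequality to the four factors. The $L^q$ norms of the terms decay geometrically, so $H/J$ has all moments.

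**An identity.** Splitting off the first step gives

$$(J-E_0,\,H)=e^{-D}(J',\,g+H'),$$

where $(J',H')$ is a copy of $(J,H)$ independent of $Y_1$. Integrating over the independent exponential variable $E_0$ yields

$$\mathbb E\phi(J,H)-\mathbb E\phi\big(e^{-D}J',e^{-D}(g+H')\big)=\mathbb E\,\partial_1\phi(J,H).\tag{11}$$

This holds for $\phi$ continuously differentiable in its first argument, whenever the three terms are integrable. The bounds above cover every choice of $\phi$ below.

Taking $\phi=\ln J$ gives $\mathbb E\ln\frac J{J-E_0}=\mathbb ED=\mathbb E[1/J]$. So $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,/J]/\mathbb ED$ defines a probability measure. Put $X=1/J$ and $Z=H/J$. The choices $\phi=J^{-k}$, $\phi=H/J$ and $\phi=H^2/J^2$ give, respectively,

$$\tilde{\mathbb E}X^k=\frac{\mathbb Ee^{kD}-1}k\,\tilde{\mathbb E}X^{k-1},\qquad\tilde{\mathbb E}Z=\mathbb Eg,\qquad\tilde{\mathbb E}Z^2=(\mathbb Eg)^2+\tfrac12\,\mathbb E[g^2]\;\tilde{\mathbb E}X.\tag{12}$$

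The law of $V_a$ is that of $b_a+Z$ under $\tilde{\mathbb E}$. This proves the stated mean and variance. ∎

### B.2 Proof of Corollary 2

Here $g\sim\mathcal N(0,1)$ and $D=\Delta^2/2-\Delta g$. Thus $\mathbb Ee^{kD}=e^{k(k+1)\Delta^2/2}$ and $\mathbb E[ge^D]=-\Delta e^{\Delta^2}$. The variance formula follows from Theorem 1.

By (12), $\tilde{\mathbb E}(2X/\Delta^2)^k\to(k+1)!$ as $\Delta\to0$. These are the moments of $\chi_4^2/2$, and they determine its law. So $X/\Delta^2$ converges in distribution to $\chi^2_4/4$ under $\tilde{\mathbb E}$.

Let $v=\tilde{\mathbb E}X=e^{\Delta^2}-1$. Since $\tilde{\mathbb E}Z=0$, the choice $\phi=H/J^2$ in (11) gives $2\tilde{\mathbb E}[ZX]=v\,\mathbb E[ge^D]$. Therefore

$$\tilde{\mathbb E}\Big(Z+\frac X\Delta-\Delta\Big)^2=\frac v2-e^{\Delta^2}v+\frac{v(e^{3\Delta^2}-1)}{2\Delta^2}-2v+\Delta^2=O(\Delta^4),$$

because the coefficient of $\Delta^2$ is $\frac12-1+\frac32-2+1=0$. Hence $(\Delta-Z)/\Delta-X/\Delta^2\to0$ in $L^2$. Since $V_1-V_a$ has the law of $\Delta-Z$, the claim follows. ∎

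## C Proofs for Floored Maillard Sampling

### C.1 Proof of Theorem 4

Let arm 1 be any optimal arm, and fix $a$ with $\Delta=\Delta_a>0$. Take $\varepsilon\in(0,\Delta/4]$ and put $d=\Delta-2\varepsilon$. Call a round $t>K$ *regular* if $\hat\Delta_{t-1,a}\ge d$.

**Irregular pulls.** We adapt the probability-transfer argument of Bian and Jun (2022). In an irregular round, either $\hat\mu_{t-1,a}>\mu_a+\varepsilon$ or $\max_{a'}\hat\mu_{t-1,a'}<\mu_1-\varepsilon$. The expected number of pulls of $a$ of the first kind is at most $\sum_{n\ge1}e^{-n\varepsilon^2/2}\le2/\varepsilon^2$.

For the second kind, let $W=\sum_{a'}w_{t,a'}\le K$. Then

$$p_{t,a}\le\frac1{2K}+\frac1W\le\frac3{2W},\qquad p_{t,1}\ge\frac{w_{t,1}}{2W}.$$

Let $\bar Y_n$ be the mean of the first $n$ rewards of arm 1. Put $\xi_n=\sqrt n(\mu_1-\varepsilon-\bar Y_n)$ and $\varphi(z)=1/w(z^2/2)$, which is increasing for $z\ge0$. In a round of the second kind with $N_{t-1,1}=n$, we have $\xi_n>0$ and $p_{t,a}\le3\varphi(\xi_n)p_{t,1}$.

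Arm 1 is pulled at most once while its count is $n$. So the expected number of pulls of the second kind is at most $3\sum_{n\ge1}\mathbb E[\varphi(\xi_n)\mathbf 1\{\xi_n>0\}]$. For $z>0$ we have

$$\mathbb P(\xi_n>z)\le e^{-(z+\varepsilon\sqrt n)^2/2},\qquad\varphi'(z)=\frac{z^3e^{z^2/2}}{2(1+z^2/2)^2},\qquad\sum_{n\ge1}e^{-z\varepsilon\sqrt n}\le\frac2{z^2\varepsilon^2}.$$

Integrating the tail gives

$$\sum_{n\ge1}\mathbb E[\varphi(\xi_n)\mathbf 1\{\xi_n>0\}]\le\frac2{\varepsilon^2}+\frac1{\varepsilon^2}\int_0^\infty\frac{z\,dz}{(1+z^2/2)^2}=\frac3{\varepsilon^2}.$$

Thus the number $R$ of irregular pulls of $a$ satisfies $\mathbb ER\le11/\varepsilon^2$. This holds for any floor bounded by $1/(2K)$.

**Finite-time regret.** In a regular round,

$$p_{t,a}\le\min\{1,r_0/t\}+w(N_{t-1,a}d^2/2),\qquad r_0=2\kappa_a/d^2.\tag{13}$$

Take $\varepsilon=\Delta/4$ and $n_*=\lceil4d^{-2}\ln(e+Td^2)\rceil$. Since $w(x)\le2e^{-x/2}$, the last term of (13) is at most $2/(Td^2)$ once $N_{t-1,a}\ge n_*$. Hence

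$$\mathbb EN_{T,a}\le n_*+\frac{11}{\varepsilon^2}+\frac2{d^2}+r_0\big(1+\ln_+(T/r_0)\big),$$

which gives the stated finite-time bound.

For the default parameters, the sub-UCB property follows from $\ln(e+T\Delta^2)\le1+\ln T+\Delta^2$. For the minimax ratio, split the arms at $\Delta_0=\sqrt{K\ln K/T}$. The function $\Delta\mapsto\ln(e+T\Delta^2)/\Delta$ is decreasing, so

$$\mathbb E\mathrm{Reg}_T\le T\Delta_0+\frac{CK\ln(e+K\ln K)}{\Delta_0}+\sum_a\Delta_a=O\Big(\sqrt{KT\ln K}+\sum_a\Delta_a\Big).$$

**Asymptotic regret.** Let $\varepsilon$ be arbitrary again, and fix $r>r_0$. Realize the algorithm so that $a$ is pulled exactly when $U_t\le p_{t,a}$, for i.i.d. uniform variables $U_t$. Define the independent indicators

$$B_t=\mathbf 1\Big\{U_t\le\frac{r_0}t+w\Big(\frac{rd^2}2\ln(t-1)\Big)\Big\},\qquad t>K.$$

Since $rd^2/2>\kappa_a\ge1$, the $w$ terms have a finite sum.

Let $s$ be the last round in $[K,T]$ with $N_{s,a}\le1+r\ln s$. By (13), every regular pull of $a$ in a round $t\in[s+2,T]$ has $B_t=1$. Therefore

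$$N_{T,a}\le2+r\ln s+\sum_{s<t\le T}B_t+R.\tag{14}$$

Whatever the value of $s$,

$$\sum_{s<t\le T}B_t\le r_0\ln\frac Ts+O(1)+2\max_{k\le T}\Big|\sum_{K<t\le k}(B_t-\mathbb EB_t)\Big|.$$

The maximum has expectation $O(\sqrt{\ln T})$ by Doob's inequality. Also $r\ln s+r_0\ln(T/s)\le r\ln T$. So $\mathbb EN_{T,a}\le r\ln T+O(\sqrt{\ln T})$. Letting $r\downarrow r_0$ and then $\varepsilon\downarrow0$ gives $\limsup_T\mathbb EN_{T,a}/\ln T\le\rho_a$.

As in Step 1 of Section 4.1, every arm is pulled infinitely often, so all empirical means converge. Thus $tu_{t,a}\to\rho_a$ almost surely. Fatou's lemma gives the matching lower limit.

**Variance.** The centered summands of $\hat V_T(\pi)$ are martingale differences. Each reward has variance at most one, and $p_{t,a}\ge u_{t,a}$. So the conditional variance of the summand for round $t$ is at most

$$v_t=\sum_a\pi_a^2\big(1+(\hat\mu_{t-1,a}-\mu_a)^2\big)\Big(2K+\frac{t\hat\Delta_{t-1,a}^2}{2\kappa_a}\Big).$$

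Almost surely, $v_t/t\to\sum_a\pi_a^2\Delta_a^2/(2\kappa_a)$. Moreover, $v_t/t$ is bounded by a fixed polynomial in $\sup_{t\ge K,\,a}|\hat\mu_{t,a}-\mu_a|$. This supremum has all moments, since its tail at $x$ is at most $2K\sum_{n\ge1}e^{-nx^2/2}$. Dominated convergence gives

$$\mathrm{Var}(\hat V_T(\pi))\le\frac1{(T-K)^2}\sum_{t=K+1}^T\mathbb Ev_t\ \longrightarrow\ \sum_a\frac{\pi_a^2\Delta_a^2}{4\kappa_a}=\frac12\sum_{a:\Delta_a>0}\frac{\pi_a^2}{\rho_a}.\qquad∎$$

*Remark.* Replace each $\kappa_a$ by a nondecreasing sequence $\kappa(t)\ge1$ that tends to infinity. The finite-time argument holds with $\kappa(T)$, so the regret is $O(\kappa(T)\ln T)$. Also $v_t/t\to0$, so the variance tends to zero.

### C.2 Proof of Theorem 5

**Lower bound.** Fix $\eta\in(0,1)$ and put $T'=\lfloor\eta T\rfloor$. For $a\neq1$, let $\mathbb E'$ refer to the instance in which the mean of arm $a$ is raised to $\mu_1+\varepsilon$. The data-processing inequality of Garivier et al. (2019, Eq. (6)) gives

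$$\frac{(\Delta_a+\varepsilon)^2}2\,\mathbb EN_{T',a}\ge\mathrm{kl}\Big(\frac{\mathbb EN_{T',a}}{T'},\frac{\mathbb E'N_{T',a}}{T'}\Big),$$

where $\mathrm{kl}$ is the Bernoulli divergence. The regret over the first $T'$ rounds is at most $T^{o(1)}$ in both instances, so the right side is at least $(1-o(1))\ln T$. Letting $\varepsilon\downarrow0$ and using (10), we get

$$\mathbb E[N_{T,a}-N_{T',a}]\le(\lambda_a+o(1))\ln T.$$

Let $\Gamma=\sum_{a\ne1}\pi_a^2/\lambda_a$, which we may assume is positive. Apply (8) with $h_{t,1}=0$ and $h_{t,a}=(\pi_a/\lambda_a)\mathbf 1\{t>T'\}$ for $a\neq1$. The right side of (8) is at least $(1-\eta)^2\Gamma^2$ for large $T$, while $\mathbb EQ\le(\Gamma+o(1))\ln T$. Letting $\eta\downarrow0$ proves the bound.

**Upper bound.** The bound on $\mathbb ER$ is unchanged. Inequality (14) holds for any $r>2/d^2$ if we replace $r_0/t$ by $\lambda_a\ln T/T$ in the definition of $B_t$. Hence $\mathbb EN_{T,a}\le(r+\lambda_a)\ln T+O(1)$ for every suboptimal arm of every instance. This proves the regret assumptions.

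For large $T$ we have $p_{t,a}\ge\lambda_a\ln T/T$. With $e_{t,a}=\hat\mu_{t-1,a}-\mu_a$,

$$\mathrm{Var}(\hat V_T(\pi))\le\frac1{(T-K)^2}\sum_a\pi_a^2\sum_{t=K+1}^T\mathbb E\,\frac{1+e_{t,a}^2}{p_{t,a}}.$$

Each moment of $e_{t,a}$ is bounded uniformly in $t$ and $T$. For every $\eta>0$, the floor makes $N_{\lfloor\eta T\rfloor,a}\to\infty$ in probability, so $\sup_{\eta T<t\le T}\mathbb Ee_{t,a}^2\to0$. Each arm $a\ne1$ therefore contributes at most $(1+o(1))\pi_a^2/(\lambda_a\ln T)$.

It remains to treat arm 1. An empirical leader is pulled with probability at least $1/(2K)$. So the rounds in which arm 1 leads contribute $O(1/T)$. For the same reason, the expected number of other rounds is at most $2K\sum_{a\ne1}\mathbb EN_{T,a}=O(\ln T)$. By Cauchy–Schwarz and the floor, those rounds contribute $O(1/\sqrt{T\ln T})$. Both terms are $o(1/\ln T)$. ∎
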